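# Coupled Block Randomization: An Additive Approximation Scheme for Robust Variance Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform running a cluster-based experiment must decide how to correlate the assignments of its clusters. We study the model of Candogan, Chen and Niazadeh (2024), in which clusters have sizes $w_1\ge\dots\ge w_n$, each is treated with probability $q$, and the objective is the worst-case variance of the Horvitz–Thompson estimator. Their independent block randomization is a $7/3$-approximation when $q=1/2$, and its relative loss for fixed $q$ is $O\big((w_1^2/\sum_i w_i^2)^{1/2}\big)$. We strengthen both guarantees with one theorem. For every fixed $q$ and $\varepsilon>0$, a polynomial-time algorithm finds an experiment whose worst-case variance exceeds the optimum by at most $\varepsilon w_1^2$. On every instance, the approximation ratio is therefore at most $1+\varepsilon$ and the relative loss is at most $4\varepsilon w_1^2/\sum_i w_i^2$. We also show that independent blocks can lose order $\sqrt n\,w_1^2$, however they are chosen.

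**Keywords:** variance minimization, robust optimization, cluster-based randomization, approximation algorithms.

## 1 Introduction

Marketplaces and social networks often randomize whole clusters of users in order to limit interference. Because clusters differ in size, the precision of such an experiment depends on the joint distribution of the assignments. Candogan et al. (2024) formulate the choice of this distribution as a game against an adversary who selects nonnegative outcomes bounded by the cluster sizes. Both players have exponentially many pure strategies.

Their proposal, independent block randomization (IBR), groups similar clusters into blocks and randomizes each block separately. Let $S=\sum_i w_i^2$. The best IBR experiment has approximation ratio at most $7/3$ when $q=1/2$, and relative loss $O(\sqrt{w_1^2/S})$ for fixed $q$ (see their Lemmas 4.3 and 4.7). Their Example 4.1 shows that it can remain 10.7% above the optimum as $n$ grows. We ask how close to the optimum an efficiently computable experiment can be.

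### 1.1 Our Contributions

Our main result, Theorem 4.1, is an approximation scheme with additive loss $\varepsilon w_1^2$. It makes no assumption on the sizes and keeps the marginal probabilities exact. The comparison for fixed $q$ is as follows.

| | Best IBR experiment | Theorem 4.1 |
|---|---|---|
| Approximation guarantee | $7/3$ at $q=1/2$ | $1+\varepsilon$ for every $q$ |
| Relative loss | $O(\sqrt{w_1^2/S})$ | at most $4\varepsilon w_1^2/S$ |
| Additive loss | can be of order $\sqrt n\,w_1^2$ | at most $\varepsilon w_1^2$ |

The optimal value can be of order $nw_1^2$, so this accuracy is much finer than a $(1+\varepsilon)$-approximation. It is fine enough to detect arithmetic effects. For example, with unit sizes and $q=1/2$, the optimum is $(n+1)/4+o(1)$ for even $n$ and $(n+2)/4+o(1)$ for odd $n$.

The proof has three parts. First, we couple the numbers of treated clusters across blocks in a way that allows precise control of the covariance. Second, we show that the first-order cost of rounding the sizes can be cancelled by occasionally using an experiment built for extrapolated sizes. Third, we reduce the game to one whose dimension does not depend on $n$.

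The degree of the polynomial in $n$ is an absolute constant. The dependence on $1/\varepsilon$ and $1/q$ is exponential in a large power, so the scheme is a theoretical guarantee.

### 1.2 Related Literature

**Robust Cluster-Based Experiments** The closest work is Candogan et al. (2024). We take from it the model, the lower bound $\max\{w_1^2,S/4\}$, and the use of complete randomization within blocks. That paper also obtains a constant additive loss when finitely many sizes occur in fixed proportions. Our loss is an arbitrarily small multiple of $w_1^2$ for all sizes.

**Balanced Designs** Balanced sampling (Deville and Tillé 2004) and the Gram–Schmidt walk design (Harshaw et al. 2024; see also Guo et al. 2026) can balance the treated size. At $q=1/2$, the latter has correlation matrix at most $(\phi I+(1-\phi)ww^{\mathrm T}/w_1^2)^{-1}$ for a chosen $\phi\in(0,1)$. Optimizing $\phi$ bounds the worst-case variance by $(\sqrt S+w_1)^2/4$. This gives a ratio of $9/4$ and again a square-root rate. We know of no earlier approximation scheme for the problem.

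**Optimizing the Estimator** Aronow and Lopatto (2026), Hull (2026) and Sudijono et al. (2026) optimize the design and the estimator jointly under bounded outcomes. In the present model, centering outcomes at their midpoints and assigning independently gives the value $S/4$. We keep the unadjusted estimator, as Candogan et al. do, so the variance must be reduced through the design.

**Techniques** Our construction uses several classical devices. Rounding cumulative sums comes from systematic sampling (Madow 1949), and rounding with constant error variance is triangular dither (Lipshitz et al. 1992). Lemma 3.1 uses an unbalanced Haar basis (Girardi and Sweldens 1997) on a Huffman tree (Huffman 1952). It is an elementary instance of realizing a Gram matrix by bounded functions (Kashin and Szarek 2003). Dynamic programming over rounded values goes back to Ibarra and Kim (1975).

### 1.3 Notation

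We write $\|\cdot\|$ for the Euclidean norm and read $|y|\le w$ coordinatewise. For a symmetric matrix $A$, $\operatorname{tr}A_+$ is the sum of its positive eigenvalues. From now on, $O(\cdot)$ hides factors of at most $Cq^{-C}$ for an absolute constant $C$.

Running times count arithmetic operations, including square roots and rounding, and uniform random draws. We take $q$ rational and suppress factors polynomial in its encoding length. Omitted proofs are in Section EC1.

## 2 Problem Formulation

An experiment is a distribution $P$ of $Z\in\{0,1\}^n$ with $\mathbb E Z_i=q$ for all $i$. Exchanging treatment and control, we assume $q\le 1/2$. Put $\nu=\sqrt{q(1-q)}$ and let $z=(Z-q\mathbf 1)/\nu$ be the standardized assignment. For sizes $w_1\ge\dots\ge w_n>0$, the problem of Candogan et al. (2024) is
$$V^{\mathrm{OPT}}=\min_P V(P),\qquad V(P)=\max_{0\le y\le w}\mathbb E\,(y^{\mathrm T}z)^2 .$$
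Here $y_i$ is a fixed positive combination of the two potential outcomes of cluster $i$, and $\mathbb E(y^{\mathrm T}z)^2$ is the variance of the Horvitz–Thompson estimator.

It is convenient to remove the leading term of $V$. Define
$$Q_P(\alpha,y)=\mathbb E\big((\alpha w+y)^{\mathrm T}z\big)^2-\|y\|^2,\qquad \Phi_w(P)=\max_{|y|\le w}Q_P(1,y).$$
We call $\Phi_w(P)$ the *excess* of $P$.

**Lemma 2.1.** *We have $\Phi_w(P)=4V(P)-S\ge0$. Moreover, $Q_P(\alpha,y)\le\lambda^2\Phi_w(P)$ whenever $|\alpha|\le\lambda$ and $|y|\le\lambda w$.*

*Proof.* Since $\mathbb Ez_i^2=1$, the function $Q_P(1,\cdot)$ is affine in each coordinate and is maximized at a vertex. There $\|y\|^2=S$, and $(w+y)/2$ ranges over the vertices of the outcome box. By convexity, $V(P)$ is attained at one of these vertices. This proves the identity, and $y=0$ gives nonnegativity.

The function $Q_P$ is convex in $\alpha$, and $Q_P(-1,y)=Q_P(1,-y)$. This gives the last claim for $\lambda=1$, and homogeneity gives the general case. $\square$

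## 3 Coupled Block Randomization

### 3.1 Assignment within a Chain

A *chain* $G$ consists of $J$ blocks of $M$ clusters each. All clusters in block $j$ have size $v_j$, where $v_1\ge\dots\ge v_J>0$. In this subsection, vectors are indexed by $G$. Let $b_j$ be the indicator of block $j$ divided by $\sqrt M$, and let $B=\operatorname{span}\{b_1,\dots,b_J\}$. Set $b_{J+1}=0$ and $v_{J+1}=0$.

We use two kinds of chains:

- For an *open* chain, put $U=\operatorname{span}\{w\}$ and $J'=J$.
- For a *closed* chain, put $U=\operatorname{span}\{w,\mathbf 1\}$ and $J'=J-1$.

Let $\Pi$ and $K$ be the orthogonal projections onto $U$ and $B\cap U^\perp$. Put $\Delta=v_1-v_{J'+1}$, and for $j\le J'$ define
$$g_j=b_j-b_{j+1},\qquad \alpha_j=\frac{v_j-v_{j+1}}{\Delta},$$
with $\alpha_j=0$ if $\Delta=0$. Finally, let
$$\kappa=\frac1{4\nu^2M},\qquad R=\kappa\sum_{j\le J'}(1+\alpha_j)g_jg_j^{\mathrm T}.$$
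We always have $qM\ge484$, so $\kappa\le1/968$ and $R\preceq8\kappa I$. In the basis $(b_j)$, the matrix $I-R$ is tridiagonal and positive definite. Let $L$ be its bidiagonal Cholesky factor, so that $LL^{\mathrm T}=I-R$.

The block counts will be driven by the following bounded noise.

**Lemma 3.1.** *For every unit vector $a\in\mathbb R^J$, one can draw in $O(J\log 2J)$ time a vector $\rho$ with mean zero and covariance $I$ such that $\|\rho\|_\infty\le7$ and $|a^{\mathrm T}\rho|=1$.*

Let $e$ be a unit vector spanning $U$ in the open case and $U\cap\mathbf 1^\perp$ in the closed case. Set $e=0$ if that space is trivial. A *target* is a vector $\xi\in U$ with $\|\xi\|\le\sqrt{qM}-22$. For a closed chain we also require $q|G|+\nu\mathbf 1^{\mathrm T}\xi\in\mathbb Z$. Given a target, *coupled block randomization* proceeds as follows.

1. Draw $\rho$ from Lemma 3.1 in the basis $(b_j)$, with $a$ proportional to $L^{\mathrm T}e$ (any $a$ if $e=0$). Set $\zeta=KL\rho$ and $n_j=qM+\nu\sqrt M\,b_j^{\mathrm T}(\xi+\zeta)$.
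2. For each $j\le J'$, write $n_1+\dots+n_j=m+s$ with $m\in\mathbb Z$ and $|s|\le\frac12$. Independently round this sum to $m-1$, $m$ or $m+1$, with respective probabilities
$$\tfrac12(\tfrac12-s)^2,\qquad \tfrac34-s^2,\qquad \tfrac12(\tfrac12+s)^2 .$$
In a closed chain, the last partial sum is already an integer. Let $N_1,\dots,N_J$ be the successive differences of the resulting sums.
3. Independently for each $j$, treat a uniformly random set of $N_j$ clusters in block $j$.

Step 1 withholds enough variance to pay for the rounding in Step 2. The next lemma makes this precise.

**Lemma 3.2.** *The procedure is well defined and satisfies $\mathbb E[z\mid\xi]=\xi$. Suppose the target is random with mean zero, and let $\Gamma=\mathbb E\xi\xi^{\mathrm T}$. Then every $y\in\mathbb R^G$, with $t=\Pi y$, satisfies*
$$\mathbb E\big((w+y)^{\mathrm T}(z-\xi)\big)^2\le\|y\|^2-(1-8\kappa)\|t\|^2+\frac{\Delta^2}{\nu^2}+\frac{M\|y\|_\infty^2}{M-1}\Big(\operatorname{tr}(\Pi-\Gamma)_++18\kappa\Big).$$

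### 3.2 A Simple Experiment and a Comparison with IBR

A single open chain already gives a bounded excess.

**Proposition 3.3.** *For all sizes and all $q\le1/2$, there is an experiment that can be sampled in $O(n\log 2n)$ time and satisfies $V(P)\le S/4+750\,w_1^2/q$.*

*Proof.* Scale so that $w_1=1$, and take $M=\lceil484/q\rceil$. Cut the sorted list into blocks of $M$ clusters, and assign the fewer than $M$ remaining clusters independently. For $|y|\le w$, these remaining clusters contribute at most $3M$ to $Q_P(1,y)$.

On the blocks, let $w'$ replace each size by the smallest size in its block, and put $d=w-w'$. The ranges of the blocks sum to at most one, so $\|d\|_1\le M$. Run the open-chain procedure for $w'$ with target zero.

Apply Lemma 3.2 to $y+d$, noting that $\|y+d\|_\infty\le2$ and $\|y+d\|^2\le\|y\|^2+3M$. We obtain $\Phi_w(P)\le6M+2/q+5\le3000/q$. Lemma 2.1 completes the proof. $\square$

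No choice of independent blocks has this property.

**Proposition 3.4.** *Let $q=1/2$ and $w_i=2-i/n$. Every IBR experiment satisfies $V(P)\ge S/4+\sqrt n/4$.*

*Proof.* The excess is additive over independent blocks. A block of $k$ clusters has correlation matrix $\Sigma=(1+s)I-s\mathbf 1\mathbf 1^{\mathrm T}$, where $s=1/(k-1)$ for even $k$ and $s=1/k$ for odd $k$ (Candogan et al. 2024, Corollary 3.2).

Within the block, let $y$ equal $1$ on the $\lfloor k/2\rfloor$ largest clusters, $-1$ on the $\lfloor k/2\rfloor$ smallest, and $0$ elsewhere. Then $y^{\mathrm T}w\ge(k^2-1)/(4n)$ and
$$Q_P(1,y)=w^{\mathrm T}\Sigma w+s\|y\|^2+2(1+s)y^{\mathrm T}w .$$
The first term is at least one for odd $k$, and the second is at least one for even $k$. The excess of the block is therefore at least $1+(k^2-1)/(2n)\ge k/\sqrt n$. Summing over blocks proves the claim. $\square$

On this instance $V^{\mathrm{OPT}}=S/4+O(1)$ by Proposition 3.3, so the square-root rate for IBR is tight.

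## 4 An Additive Approximation Scheme

**Theorem 4.1.** *Given sizes $w$, a probability $q\le1/2$ and $\varepsilon\in(0,1)$, one can construct an experiment $P$ and sample from it in time $2^{\mathrm{poly}(1/(\varepsilon q))}\,\mathrm{poly}(n)$, such that*
$$V(P)\le V^{\mathrm{OPT}}+\varepsilon w_1^2 .$$
*In particular,*
$$\frac{V(P)-V^{\mathrm{OPT}}}{V^{\mathrm{OPT}}}\le\varepsilon\min\Big\{1,\frac{4w_1^2}{\sum_i w_i^2}\Big\}.$$

**Remark 4.1.** For fixed $q$, take $\varepsilon=(\log n)^{-c}$ with a sufficiently small absolute constant $c>0$. This gives a single polynomial-time algorithm whose loss is $o(w_1^2)$ along every sequence of instances with $n\to\infty$, even when a few clusters dominate.

We normalize $w_1=1$. Let $1/\theta$ be an even integer exceeding a sufficiently large polynomial in $1/q$, and set $M=\theta^{-8}$. Thus $\kappa=O(\theta^8)$. It suffices to obtain loss $O(\theta)$ in time $2^{\mathrm{poly}(1/\theta)}\mathrm{poly}(n)$.

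### 4.1 Rounding the Cluster Sizes

In Proposition 3.3, rounding the sizes by $d$ cost order $\|d\|_1$, which is too much here. The next lemma cancels this cost.

**Lemma 4.2.** *Let $w,w'\in(0,1]^n$, and suppose $d=w-w'$ satisfies $\|d\|\le\theta$ and $|d_i|\le\theta^2\min\{w_i,w_i'\}$. Every experiment $P'$ can be converted efficiently into an experiment $P$ with $\Phi_w(P)\le\Phi_{w'}(P')+O(\theta)$.*

*Proof.* Let $P''$ be the experiment of Proposition 3.3 for the extrapolated sizes $w''=w'+d/\theta$. These lie between $(1-\theta)w'$ and $(1+\theta)w'$. Take $P=(1-\theta)P'+\theta P''$.

For $|y|\le w$, put $y'=y+d$ and $y''=y-(1-\theta)d/\theta$. Then $w+y=w'+y'=w''+y''$, with $|y'|\le(1+2\theta^2)w'$ and $|y''|\le2w''$. The terms linear in $d$ cancel in
$$(1-\theta)\|y'\|^2+\theta\|y''\|^2=\|y\|^2+\frac{1-\theta}{\theta}\|d\|^2 .$$
Lemma 2.1 now gives
$$\Phi_w(P)\le(1-\theta)(1+2\theta^2)^2\,\Phi_{w'}(P')+4\theta\,\Phi_{w''}(P'')+\theta .$$
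The first coefficient is at most one for $\theta\le1/4$, and $\Phi_{w''}(P'')=O(1)$. $\square$

Call an instance with sizes in $(0,1]$ *structured* if its clusters are partitioned into:

- a set $H$ with $|H|\le\theta^{-22}$;
- an open chain $G_0$ with sizes at most $\theta$, which is either empty or satisfies $\|w_{G_0}\|^2>\theta$;
- closed chains $G_1,\dots,G_r$ with $r\le\theta^{-2}$, where the sizes in $G_c$ exceed $\theta$ and lie in $(u_c/(1+\theta),u_c]$, and the $u_c$ are distinct members of $\{(1+\theta)^{-k}:k\ge0\}$.

Writing $\Delta_c$ for the parameter $\Delta$ of chain $c$, we have
$$\sum_{c\ge1}u_c^2\le\frac2\theta,\qquad \sum_{c\ge0}\Delta_c^2\le\theta^2+\theta^2\sum_{c\ge1}u_c^2\le3\theta. \tag{1}$$

**Lemma 4.3.** *To obtain loss $O(\theta)$ on all instances, it suffices to do so on structured instances.*

We henceforth fix a structured instance and let $\Phi^*$ be its minimum excess. Lemma 2.1 and Proposition 3.3 give $0\le\Phi^*\le O(1)$.

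### 4.2 The Reduced Problem

Let $U_c$ and $\Pi_c$ be the subspace and projection of chain $c$, and put
$$\mathcal E=\mathbb R^H\oplus U_0\oplus\dots\oplus U_r .$$
This subspace of $\mathbb R^n$ contains $w$, and its dimension is bounded independently of $n$.

A *state* is a vector $\omega=(\omega_H,\xi)\in\mathcal E$ such that $\omega_H$ is a standardized assignment of $H$ and $q|G_c|+\nu\mathbf 1^{\mathrm T}\xi_c\in\mathbb Z$ for all $c\ge1$. A *test* is a vector $\tau=(\tau_H,t)\in\mathcal E$ with $|\tau_H|\le w_H$ and $\|t_0\|\le\|w_{G_0}\|$. Its components $t_1,\dots,t_r$ are unrestricted. Projection onto $\mathcal E$ maps standardized assignments to states, and vectors with $|y|\le w$ to tests.

For $\omega\in\mathcal E$, and for a distribution $\mu$ on states, define
$$f(\omega,\tau)=\big((w+\tau)^{\mathrm T}\omega\big)^2-\sum_{i\in H}\tau_i^2\omega_i^2-\sum_{c\ge1}u_c^2\|\xi_c\|^2,$$
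$$F_\mu(\tau)=\mathbb E_\mu f(\omega,\tau)-\|t\|^2+D,\qquad D=\sum_{c\ge1}u_c^2\dim U_c\le\frac4\theta .$$
The function $f$ is a quadratic form in $\omega$ and is affine in each coordinate of $\tau_H$. The terms involving $u_c$ measure what the adversary gains outside $\mathcal E$ when the designer reduces the variance inside $U_c$.

We need three facts. The first rounds points of $\mathcal E$ to states.

**Lemma 4.4.** *Let $x=(\lambda z_H,\xi)\in\mathcal E$, where $z_H$ is a standardized assignment and $|\lambda|\le q/2$. One can efficiently draw a state $\omega'=(\omega_H',\xi')$ with mean $x$ and $\|\xi'-\xi\|\le1$ such that, for all tests,*
$$\mathbb Ef(\omega',\tau)\le f(x,\tau)+O(1/\theta)+2\kappa\|t\|^2 .$$

The second shows that the reduced problem is, up to small errors, a relaxation.

**Lemma 4.5.** *There is a mean-zero distribution $\mu$ on states with $\|\xi\|\le\theta^{-3}$ such that, for all tests,*
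$$F_\mu(\tau)\le\Phi^*+O(\theta)+O(\theta^5)\|t\|^2. \tag{2}$$

The third finds a comparable distribution algorithmically.

**Lemma 4.6.** *In time $2^{\mathrm{poly}(1/\theta)}\mathrm{poly}(n)$, one can compute a distribution $\hat\mu$ on states with $\|\xi\|\le2\theta^{-3}$ that has the following properties. Its mean is $(0,m)$, where $\|m\|\le\theta^3$ and $|w^{\mathrm T}m|\le\theta^3$. For all tests,*
$$F_{\hat\mu}(\tau)\le\Phi^*+O(\theta)+2\theta^4\|t\|^2 .$$

### 4.3 Proof of Theorem 4.1

We first correct the mean of $\hat\mu$. Let $\mu^\circ$ be the distribution obtained from Lemma 4.4 at $x=(0,-(1-\theta^2)m/\theta^2)$. Since $f(x,\tau)\le2\theta^2(1+\|t\|^2)$, we have $F_{\mu^\circ}(\tau)\le O(1/\theta)-\|t\|^2/2$. The mixture $\tilde\mu=(1-\theta^2)\hat\mu+\theta^2\mu^\circ$ therefore has mean zero and satisfies
$$F_{\tilde\mu}(\tau)\le\Phi^*+O(\theta)-\tfrac14\theta^2\|t\|^2 \tag{3}$$
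for all tests.

Let $\Gamma_c=\mathbb E_{\tilde\mu}\xi_c\xi_c^{\mathrm T}$. For $c\ge1$, the quadratic part of $F_{\tilde\mu}$ in the unrestricted variable $t_c$ is $t_c^{\mathrm T}(\Gamma_c-\Pi_c)t_c$. Hence (3) forces $\Gamma_c\preceq\Pi_c$, and
$$\operatorname{tr}(\Pi_c-\Gamma_c)_+=\dim U_c-\mathbb E\|\xi_c\|^2\qquad(c\ge1). \tag{4}$$
For the open chain, $\operatorname{tr}(\Pi_0-\Gamma_0)_+\le1$.

The experiment $P$ draws $\omega\sim\tilde\mu$, assigns $H$ according to $\omega_H$, and runs coupled block randomization in each chain with target $\xi_c$. The chains use independent randomness. The targets are admissible because $2\theta^{-3}\le\sqrt{qM}-22$. Since $\mathbb E[z\mid\omega]=\omega$ and $\mathbb E\omega=0$, all marginals equal $q$.

Fix $|y|\le w$, and let $\tau$ be its projection onto $\mathcal E$. Conditioning on $\omega$ gives
$$Q_P(1,y)=\mathbb E\big((w+\tau)^{\mathrm T}\omega\big)^2+\sum_{c\ge0}\mathbb E\big((w+y)_{G_c}^{\mathrm T}(z_{G_c}-\xi_c)\big)^2-\|y\|^2 .$$
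Apply Lemma 3.2 to each chain, using $\|y_{G_0}\|_\infty\le\theta$ and $\|y_{G_c}\|_\infty\le u_c$. Together with (1), (4) and $\mathbb E\omega_i^2=1$ for $i\in H$, this yields
$$Q_P(1,y)\le F_{\tilde\mu}(\tau)+8\kappa\|t\|^2+O(\theta).$$
Since $8\kappa\le\theta^2/4$, inequality (3) implies $\Phi_w(P)\le\Phi^*+O(\theta)$.

By Lemmas 2.1 and 4.3, the loss on the original instance is $O(\theta)$. This is at most $\varepsilon$ for a suitable $1/\theta=\mathrm{poly}(1/(\varepsilon q))$. Finally, $V^{\mathrm{OPT}}\ge S/4$ by Lemma 2.1, and $V^{\mathrm{OPT}}\ge w_1^2$ by taking $y=(w_1,0,\dots,0)$. These give the relative bound. $\square$

## 5 Conclusion

Coupling the block counts removes both the constant-factor gap and the square-root loss of independent block randomization. For fixed $q$, the optimal worst-case variance can be approached to within any fixed fraction of the largest squared cluster size in polynomial time. We leave open whether the running time can be polynomial in $1/\varepsilon$ and $1/q$, and whether exact optimization is NP-hard.

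## EC1 Proofs

### EC1.1 Proof of Lemma 3.1

We construct an orthonormal basis containing $a$ in which, for each coordinate, the absolute entries sum to at most $7$. The sum of the basis vectors with independent uniform signs is then the required $\rho$. Use the standard basis vector for each zero coordinate of $a$, and assume henceforth that there are none.

For a set $A$ of coordinates, let $m_A=\sum_{j\in A}a_j^2$, and let $a^A$ be the restriction of $a$ to $A$ divided by $\sqrt{m_A}$. Start from singletons and repeatedly merge the two sets $A,A'$ of smallest mass. At each merge, record
$$\frac{\sqrt{m_{A'}}\,a^A-\sqrt{m_A}\,a^{A'}}{\sqrt{m_A+m_{A'}}}.$$
This vector and $a^{A\cup A'}$ form an orthonormal basis of $\operatorname{span}\{a^A,a^{A'}\}$. So the recorded vectors, together with $a$, form an orthonormal basis.

Let $\{j\}=A_0\subset A_1\subset\cdots$ be the sets containing $j$. Each corresponds to one basis vector that is nonzero at $j$, with entry at most $|a_j|/\sqrt{m_{A_l}}$ in absolute value. When $A_l$ is merged, every set not involved has mass at least $m_{A_l}$. The next partner of $A_{l+1}$ is a union of such sets, so $m_{A_{l+2}}\ge2m_{A_l}$. The entries therefore sum to at most $2/(1-2^{-1/2})<7$ in absolute value.

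A heap builds the tree, and one pass from the root evaluates $\rho$. $\square$

### EC1.2 Proof of Lemma 3.2

**Feasibility.** We work in the basis $(b_j)$. Each row of $L$ has at most two nonzero entries and norm at most one, so $\|L\rho\|_\infty<10$. Also $|e^{\mathrm T}L\rho|=\|L^{\mathrm T}e\|\le1$. Applying $K$ subtracts the component along $e$ and, in a closed chain, the coordinate average. Thus $|b_j^{\mathrm T}\zeta|\le21$.

Let $\eta_j$ be the rounding errors in Step 2. Given $(\xi,\zeta)$, they are independent, with mean zero, variance exactly $1/4$ and absolute value at most $3/2$. Consequently,
$$|N_j-qM|\le\sqrt{qM}\,(\|\xi\|+21)+3\le qM,$$
and $0\le N_j\le M$.

The projection of $z$ onto $B$ is
$$Y=\xi+\zeta+\frac1{\nu\sqrt M}\sum_{j\le J'}\eta_jg_j .$$
The vector $\zeta$, the rounding term and $z-Y$ each have conditional mean zero given the preceding steps. Hence $\mathbb E[z\mid\xi]=\xi$, and their variance contributions add. The first two have covariances $K-KRK$ and $\kappa\Lambda$, where $\Lambda=\sum_{j\le J'}g_jg_j^{\mathrm T}\preceq4I$.

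**Variance between blocks.** Write $y=t+p+y^\circ$, where $p=Ky$ and $y^\circ\perp B$. The contribution of $\zeta$ is $\|p\|^2-p^{\mathrm T}Rp$.

Since $w+t\in U$, we have $g_j^{\mathrm T}(w+t)=\alpha_jA$, where
$$A=(b_1-b_{J'+1})^{\mathrm T}(w+t),\qquad A^2\le2M\Delta^2+4\|t\|^2 .$$
Use $(x+\alpha A)^2\le(1+\alpha)x^2+(\alpha+\alpha^2)A^2$ and $\sum_j(\alpha_j+\alpha_j^2)\le2$. The rounding contribution is then
$$\kappa\sum_{j\le J'}(g_j^{\mathrm T}p+\alpha_jA)^2\le p^{\mathrm T}Rp+2\kappa A^2 .$$
These two contributions together are at most
$$\|p\|^2+\Delta^2/\nu^2+8\kappa\|t\|^2. \tag{EC-1}$$

**Variance within blocks.** Put $Y_j=b_j^{\mathrm T}Y$. Given the counts, exchangeability shows that the covariance of $z$ on block $j$ is $I-b_jb_j^{\mathrm T}$ multiplied by $(\sum_{i\in\text{block }j}z_i^2-Y_j^2)/(M-1)$. Since $\mathbb E\xi=0$, the marginals are $q$ and $\mathbb Ez_i^2=1$.

Let $y_j^\circ$ be the restriction of $y^\circ$ to block $j$, so that $\|y_j^\circ\|^2\le M\|y\|_\infty^2$. The remaining contribution is
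$$\sum_j\|y_j^\circ\|^2\Big(1+\frac{1-\mathbb EY_j^2}{M-1}\Big)\le\|y^\circ\|^2+\frac{M\|y\|_\infty^2}{M-1}\sum_j(1-\mathbb EY_j^2)_+ . \tag{EC-2}$$
On $B$ we have
$$I-\mathbb EYY^{\mathrm T}=(\Pi-\Gamma)+K(R-\kappa\Lambda)K-\kappa(\Pi\Lambda+K\Lambda\Pi).$$
The second matrix on the right is positive semidefinite with trace at most $2\kappa$. The third has nuclear norm at most $16\kappa$, because $\Pi$ has rank at most two. The last sum in (EC-2) is therefore at most $\operatorname{tr}(\Pi-\Gamma)_++18\kappa$.

Adding (EC-1) and (EC-2), and using $\|p\|^2+\|y^\circ\|^2=\|y\|^2-\|t\|^2$, proves the lemma. $\square$

### EC1.3 Proof of Lemma 4.3

Removing clusters cannot increase $V^{\mathrm{OPT}}$. Assigning the removed clusters independently adds their total squared size to $V$. We may therefore remove a set of total squared size $O(\theta)$.

Cut the sorted list into runs of $M$ clusters, and put any incomplete last run in $H$. Call a complete run *regular* if:

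1. its range is at most $\theta^2/M$; and
2. its largest size is at most $1+\theta^2$ times its smallest.

The ranges sum to at most one, so at most $\theta^{-10}$ runs fail the first condition. The $k$th run failing the second has sizes at most $(1+\theta^2)^{-(k-1)}$. Remove all such runs after the first $k_0=2\theta^{-13}$. Their total squared size is at most
$$M\sum_{k\ge k_0}(1+\theta^2)^{-k}\le\frac{2M}{k_0\theta^4}=\theta .$$
Put the other irregular runs in $H$. Then $|H|\le M(1+\theta^{-10}+2\theta^{-13})\le\theta^{-22}$.

Turn each regular run into a block by lowering its sizes to their minimum. The blocks with cluster size at most $\theta$ form $G_0$. If their total squared rounded size is at most $\theta$, remove them as well, at a cost of at most $2\theta$. Group the other blocks by the intervals $((1+\theta)^{-k-1},(1+\theta)^{-k}]$. At most $\theta^{-2}$ of these intervals meet $(\theta,1]$, so the rounded instance is structured.

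The change $d$ in the retained sizes satisfies the coordinatewise hypothesis of Lemma 4.2. Moreover,
$$\|d\|^2\le M\sum_{\text{regular runs}}(\text{range})^2\le\theta^2 .$$
Apply Lemma 4.2 in both directions. The two minimum excesses differ by $O(\theta)$, and an experiment for the rounded sizes transfers back at cost $O(\theta)$. $\square$

### EC1.4 Proof of Lemma 4.4

Split $H$ into the treated and control clusters of $z_H$. On each part $A$, the number $q'=q+\lambda\nu z_i$ is constant and satisfies $\min\{q',1-q'\}\ge q/2$. Draw an assignment $Z'$ of $A$ from Proposition 3.3 with marginal $q'$, exchanging the variants if necessary. Put $\omega_i'=(Z_i'-q)/\nu$. Then $\mathbb E\omega_i'=\lambda z_i$, and the bound on the excess gives
$$\operatorname{Var}\big((w+\tau)_A^{\mathrm T}\omega_A'\big)\le\sum_{i\in A}\tau_i^2\operatorname{Var}(\omega_i')+O(1).$$

For $c\ge1$, round $q|G_c|+\nu\mathbf 1^{\mathrm T}\xi_c$ without bias to an adjacent integer. Let $\delta_c$ be the error, and set $\xi_c'=\xi_c+\delta_c\mathbf 1/(\nu|G_c|)$. Keep $\xi_0'=\xi_0$. Then $\|\xi'-\xi\|^2\le4\kappa r\le1$ and
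$$\operatorname{Var}\big((w+\tau)^{\mathrm T}\xi_c'\big)\le\frac1{4\nu^2}\Big(u_c+\frac{\|t_c\|}{\sqrt M}\Big)^2\le\frac{u_c^2}{2\nu^2}+2\kappa\|t_c\|^2 .$$

Make all these draws independently. In $\mathbb Ef(\omega',\tau)-f(x,\tau)$, the terms $\tau_i^2\operatorname{Var}(\omega_i')$ cancel, and $\mathbb E\|\xi_c'\|^2\ge\|\xi_c\|^2$. The claim follows from (1). $\square$

### EC1.5 Proof of Lemma 4.5

Let $P$ be an optimal experiment with correlation matrix $\Sigma$, and let $\mu$ be the distribution of the projection of $z$ onto $\mathcal E$. We prove (2) for $\mu$ and then bound its support.

**A randomized adversary.** For each closed chain, we construct a mean-zero vector $\chi_c\in\mathbb R^{G_c}$ with covariance $I-\Pi_c$ as the sum of two independent parts.

The first part places an independent uniform balanced sign vector on each block, multiplied by $\sqrt{1-1/M}$. Its covariance is the projection onto $B^\perp$. The second part is $K\rho$, where $\rho$ comes from Lemma 3.1 with $a=e$ (any $a$ if $e=0$). Its covariance is $K$, and its coordinates in the basis $(b_j)$ are bounded by $7+7+1$. Thus $\|\chi_c\|_\infty\le1+15\theta^4$.

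Take the $\chi_c$ independent and put $\chi=\sum_{c\ge1}u_c\chi_c$. Since $\Sigma-I$ has zero diagonal,
$$\mathbb E_\chi Q_P(1,\tau+\chi)=Q_P(1,\tau)-\sum_{c\ge1}u_c^2\operatorname{tr}\big((\Sigma-I)\Pi_c\big)=F_\mu(\tau).$$
On $H\cup G_0$ we have $|\tau_i|\le w_i$ and $\chi_i=0$. On a closed chain, $t$ is constant on blocks, so $|t_i|\le\theta^4\|t\|\le\theta^3\|t\|w_i$. Also $u_c\le(1+\theta)w_i$ there. Hence $|\tau+\chi|\le(1+2\theta+\theta^3\|t\|)w$, and Lemma 2.1 gives
$$F_\mu(\tau)\le(1+2\theta+\theta^3\|t\|)^2\,\Phi^* .$$
This implies (2), because $2\theta^3\|t\|\le\theta+\theta^5\|t\|^2$.

**Bounding the support.** Every unit vector $x\in U_c$ satisfies $|x|\le\theta^3w$ if $c\ge1$, and $|x|\le\theta^{-1/2}w$ if $c=0$. By Lemma 2.1 with $\alpha=0$, the value $\mathbb E(x^{\mathrm T}z)^2$ is $O(1)$ in the first case and $O(1/\theta)$ in the second. Therefore $\mathbb E\|\xi\|^2=O(\theta^{-2})$.

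Consider an atom $\omega$ of mass $p$ with $\|\xi\|>\theta^{-3}$, and let $\ell=q\theta^{-3}/(2\|\xi\|)<q/2$. Replace this atom by masses $p(1\pm\ell)/(2\ell^2)$ at the points $\pm\ell\omega$. This preserves the first and second moments. Over all such atoms, the new points have total mass at most
$$4q^{-2}\theta^6\,\mathbb E\|\xi\|^2=O(\theta^4).$$

Now round each new point by Lemma 4.4. The resulting measure is supported on states with $\|\xi\|\le\theta^{-3}$. Its first moment is zero, and its total mass $\beta$ lies in $[1,1+O(\theta^4)]$. Its integral of $f$ exceeds $\mathbb E_\mu f$ by at most $O(\theta^3)+O(\theta^{12})\|t\|^2$. Dividing by $\beta$ gives a distribution $\mu'$ with
$$F_{\mu'}(\tau)\le\frac{F_\mu(\tau)}\beta+\Big(1-\frac1\beta\Big)D+O(\theta^3)+O(\theta^{12})\|t\|^2 .$$
The right side of (2) is nonnegative and $D\le4/\theta$, so $\mu'$ also satisfies (2). $\square$

### EC1.6 Proof of Lemma 4.6

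**A finite set of states.** Put $h=\theta^{50}$. Choose an orthonormal basis of each $U_c$, with first vector proportional to $\mathbf 1$ when $c\ge1$. Each chain then has at most one *free* coordinate, meaning one that is not subject to an integrality condition.

A *candidate* for chain $c$ is a vector $\xi_c$ of norm at most $\theta^{-3}$ that satisfies its integrality condition, if any, and whose free coordinate is a multiple of $h/n$. There are $\mathrm{poly}(n/\theta)$ candidates. The *signature* of a tuple of candidates consists of all its coordinates rounded down to multiples of $h$, together with the integer $\sum_c\lfloor w^{\mathrm T}\xi_c/h\rfloor$.

There are at most $2r+1$ coordinates, each with $\mathrm{poly}(1/\theta)$ rounded values. Hence there are $2^{\mathrm{poly}(1/\theta)}\mathrm{poly}(n)$ signatures. Process the chains in order, keeping one partial tuple for each partial signature. The signature of an extension depends only on the previous signature and the new candidate. This dynamic program therefore finds a representative of every attainable signature.

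Let $\mathcal N$ consist of the representatives of norm at most $2\theta^{-3}$, each combined with every assignment of $H$. Given a state $\omega$ with $\|\xi\|\le\theta^{-3}$, round its free coordinates toward zero and pass to the representative. We obtain $\omega'\in\mathcal N$ with
$$\omega_H'=\omega_H,\qquad\|\xi'-\xi\|\le\theta^{47},\qquad|w^{\mathrm T}(\xi'-\xi)|\le2(r+1)h\le\theta^{47}. \tag{EC-3}$$

**The linear program.** Call a test *bounded* if $\|t\|\le\theta^{-19}$. Let $\mathcal T$ consist of the bounded tests in which $\tau_H$ is a vertex of its box and $t$ belongs to a fixed $h$-net containing zero. A coordinate grid gives $|\mathcal T|\le2^{\mathrm{poly}(1/\theta)}$.

Minimize $\psi$ over distributions $\mu$ on $\mathcal N$, subject to the following constraints:

- $\mathbb E\omega_H=0$;
- $w^{\mathrm T}\mathbb E\xi$ and all coordinates of $\mathbb E\xi$ in the chosen bases lie in $[-\theta^5,\theta^5]$;
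- $F_\mu(\tau)-\theta^4\|t\|^2\le\psi$ for every $\tau\in\mathcal T$.

Let $\hat\mu$ be an optimal solution. Its mean has the required properties.

To control the discretization, consider any distribution with $\|\xi\|\le2\theta^{-3}$ and $F_\mu(0)\le O(1)$. It satisfies
$$\mathbb E(w^{\mathrm T}\omega)^2\le F_\mu(0)+\mathbb E\|\xi\|^2\le O(\theta^{-6}).$$
For every bounded test, the $L^2$ norm of $(w+\tau)^{\mathrm T}\omega$ is therefore $O(\theta^{-22})$. Moving the states as in (EC-3), or moving $t$ by at most $h$, changes this random variable by $O(\theta^{28})$. By Cauchy–Schwarz, its second moment changes by $O(\theta^6)$. The other terms of $F_\mu(\tau)-\theta^4\|t\|^2$ also change by $O(\theta^6)$.

Moving the distribution of Lemma 4.5 to $\mathcal N$ now shows that the program is feasible with $\psi\le\Phi^*+O(\theta)$. Since $F_{\hat\mu}$ is affine in each coordinate of $\tau_H$, the constraints extend from the vertices to the whole box. In particular, $F_{\hat\mu}(0)\le\psi$. The discretization estimate then gives
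$$F_{\hat\mu}(\tau)-\theta^4\|t\|^2\le\psi+\theta\quad\text{for every bounded test.} \tag{EC-4}$$

**Unbounded tests.** Suppose $s_0=\theta^{-19}/\|t\|<1$. Write
$$\varphi(s)=F_{\hat\mu}(\tau_H,st)-\theta^4s^2\|t\|^2=\varphi(0)+bs+as^2 .$$
By (EC-4) at $s=\pm s_0$, we have $as_0^2+|b|s_0\le\psi+\theta-\varphi(0)$. Also $\varphi(0)\ge-|H|-4\theta^{-6}$. Hence
$$\varphi(1)\le\varphi(0)+\frac{\psi+\theta-\varphi(0)}{s_0^2}\le\psi+\theta+O(\theta^{16})\|t\|^2 .$$
This proves the required bound for all tests.

**Running time.** The program has size $2^{\mathrm{poly}(1/\theta)}\mathrm{poly}(n)$. Its equalities can be written as $\mathbb EZ_i=q$ and are rational. Round the coefficients of its inequalities to multiples of $\theta^6$. Since $\mu$ is a probability vector, this changes each inequality by at most $\theta^6$, which the preceding estimates absorb. The resulting rational linear program can be solved within the stated time. $\square$
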